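# Stable Identification of Language-Controlled Components: An Information Threshold on the Number of Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Language-conditioned world models aim to handle new tasks by recombining components learned from old ones. Wang and Huang (2025) showed that an exact fit to $md+1$ suitable tasks identifies $m$ language-controlled components of dimension $d$. We ask how many tasks are needed when the fit is only nearly exact. The relevant quantity is the mutual information $\mathcal I$ between a uniformly random instruction and a single state–action pair. We prove upper and lower bounds for general nonlinear dynamics under regularity, stationarity, overlap and variability assumptions. For contractive dynamics with additive word effects and Gaussian noise, the bounds meet, and $\mathcal I$ is proportional to $m$. With $e^{\mathcal I-\epsilon m}$ random tasks, every rotation of the latent space admits a model with exponentially small excess training loss. With $e^{\mathcal I+\epsilon m}$ random tasks, every polynomially regular model with small enough excess training loss approximately recovers the components and predicts well on average over all tasks. For linear dynamics and bounded actions, the same lower bound on the number of tasks holds for every task set and every agent with subexponentially many observations. When word effects are strong, even $(d+\frac12)^m$ of the $(d+1)^m$ possible tasks are too few.

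## 1 Introduction

World models let a reinforcement learning agent plan in a learned latent space. They are most useful when they transfer to tasks outside the training set. Language offers a route to such transfer. If each word of an instruction controls one component of the latent state, then a new instruction only calls for a new combination of known mechanisms.

Wang and Huang (2025) made this idea precise in their WM3C framework. Each component evolves according to one word, the previous action and the whole previous state. They prove that a component of dimension $n_i$ is identifiable from $n_i+1$ sufficiently different values of its word. They count $\sum_i n_i+1$ tasks for identifying the components one at a time, and $\prod_i n_i+1$ for identifying them together. For the related class of additive energy models, Mahajan et al. (2025) show that nearly linearly many random combinations determine all the others.

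These guarantees assume an exact fit. Their proofs compare the densities of different tasks at the same point, including points that the training tasks almost never visit. A trained model is accurate only on average over the states it sees. This leads to our question: *how many tasks make a small training loss imply that the components have been found?*

We answer it by viewing the training instructions as a code and the environment as a noisy channel. When there are few tasks, the previous state reveals which task is running, so a model need not respect the assignment of words to components. The natural guess for the converse is that there must be enough tasks to cover all transitions. We show that it suffices to cover single state–action pairs, which can take exponentially fewer tasks. For contractive Gaussian systems, the two arguments locate the threshold at $e^{\mathcal I+o(m)}$ random tasks. For linear systems, we also show that no choice of tasks lowers it. Thus neither the sum count nor the product count can be upgraded to a guarantee that tolerates inverse-polynomial error.

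## 2 Stable Identification of Compositional Causal Components

We first describe the environment model and the idea behind the threshold. We then define the errors of interest and state the general theorem.

### 2.1 Motivation and Intuitions

A task is an instruction $l=(l_1,\dots,l_m)$ with words $l_i\in\{0,\dots,k_i\}$. The state $s\in\mathbb R^n$ is split into nonempty components $c_1,\dots,c_m$, and $i(j)$ denotes the component containing coordinate $j$. Write $x=(s_{t-1},a_{t-1})$ and $y=s_t$. We use the model of Wang and Huang with noise-free observations:

$$[o_t,r_t]=g(s_t),\qquad p(y\mid l,x)=\prod_{j=1}^n p_j(y_j\mid l_{i(j)},x). \tag{1}$$

Here $g$ is a smooth embedding and actions are Euclidean vectors.

A behavior policy, which may depend on the task, determines a law $P_l$ of the transition $(X,Y)$ under task $l$. Throughout, $L$ is uniform over all tasks and $(X,Y)\sim P_L$. The information density and the mutual information are

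$$\iota(l,x)=\log\frac{\Pr(L=l\mid X=x)}{\Pr(L=l)},\qquad \iota=\iota(L,X),\qquad \mathcal I=\mathbb E\,\iota=I(L;X).$$

Define $\iota_Y$ in the same way with $Y$ in place of $X$.

Suppose we train on $N$ random tasks. If $\log N$ is below the typical value of $\iota$, Shannon's coding argument recovers the whole instruction from $X$. Every mechanism in (1) reads $X$, so the restriction that it may read only one word has almost no force.

If $\log N$ is above the typical value of $\iota$, the training tasks cover the distribution of $X$. They may still miss almost all of the distribution of $(X,Y)$. However, the log-likelihood of a factorized model can be assembled from products $u(x)w(y)$. The next proposition shows that such products cannot detect the missing transitions.

**Proposition 1 (Covering for product tests).** *Suppose $\Gamma:=I(L;X)+I(L,X;Y)$ is finite. Let $L^1,\dots,L^N$ be independent copies of $L$. For a fixed $[0,1]$-valued function $\phi$ of the task, put*

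$$\Delta_\phi=\sup_{|u|,|w|\le1}\Big|\frac1N\sum_{b=1}^N\phi(L^b)\,\mathbb E_{P_{L^b}}[u(X)w(Y)]-\mathbb E[\phi(L)u(X)w(Y)]\Big|,$$

*where the supremum is over all measurable $u,w$. There is an absolute constant $C$ such that, for every $K\ge1$,*

$$\mathbb E\Delta_\phi\le 2\Pr\big(\max(\iota,\iota_Y)>\log K\big)+C\Big(\frac{(1+\Gamma)K}{N}\Big)^{1/3}.$$

The joint information $\Gamma$ enters only as a factor. The exponential cost is set by $X$ and $Y$ separately.

### 2.2 Stability Theory

A *candidate* is a model of the form (1) with the same component sizes, latent state $\hat s=h(s)$, and mechanisms $\hat p_j$. In the true coordinates, its transition density is

$$\hat p(y\mid l,x)=|\det Dh(y)|\prod_{j}\hat p_j\big(h_j(y)\mid l_{i(j)},x\big).$$

Its excess log-loss on task $l$, on a training list $T=(l^1,\dots,l^N)$, and over all tasks is

$$\mathcal E_l=\mathbb E_{P_l}\log\frac{p(Y\mid l,X)}{\hat p(Y\mid l,X)},\qquad \mathcal E_T=\frac1N\sum_b\mathcal E_{l^b},\qquad \mathcal E=\mathbb E\,\mathcal E_L .$$

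These quantities are unchanged if computed on observations instead of latent states.

**Definition 1 (Entanglement).** For an invertible matrix $G$, let $\mathrm{off}(G)=\sum_{i(j)\ne i(q)}G_{jq}^2\big/\sum_{j,q}G_{jq}^2$. The entanglement of $h$ is
$$\mathrm{Ent}(h)=\mathbb E\,\mathrm{off}\big(Dh(Y)^{-1}\big)\in[0,1].$$

This is the relative size of the derivatives $\partial c_i/\partial\hat c_{i'}$, $i\ne i'$, which the exact theory shows to vanish. When $Y$ has a positive density, $\mathrm{Ent}(h)=0$ means precisely that each $c_i$ is an invertible function of $\hat c_i$.

**Definition 2 (Regularity).** Let $B\ge\max(2,n,k_1+1,\dots,k_m+1)$. A candidate is *$B$-regular* if the following hold.

- The map $h$ is a $C^2$ diffeomorphism of $\mathbb R^n$. The quantities $|h(0)|$, $\|Dh\|$, $\|(Dh)^{-1}\|$ and the absolute values of all second partial derivatives of $h$ are at most $B$.
- Each $f_j(z,v,x)=\log\hat p_j(z\mid v,x)$ is measurable and $C^2$ in $z$, with $|\partial_z^{\,q}f_j|\le B(1+|x|+|z|)^2$ for $q=0,1,2$.

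No bound is placed on the number of parameters, and no smoothness in $x$ is required.

**Theorem 1.** *Consider the following assumptions.*

1. *(Regularity) The true model is $B$-regular, and $W=1+|X|+|Y|$ satisfies $\mathbb EW^8\le B$.*
2. *(Stationarity) Given $L$, the next state $Y$ has the same law as the state part of $X$.*
3. *(Overlap) If $l,l'$ differ in one word, then $P_l\ll P_{l'}$ and $\mathbb E_{P_{l'}}(dP_l/dP_{l'})^2\le B$.*
4. *(Variability) Let $V_i(x,y)$ have entries $\partial_{y_j}\log\frac{p_j(y_j\mid v,x)}{p_j(y_j\mid 0,x)}$, with rows $1\le v\le k_i$ and columns $j$ in component $i$. Then $|V_i(x,y)z|\ge|z|/B$ for all $i,x,y,z$.*

*Let $T$ consist of $N$ independent uniform tasks. For $\gamma\ge0$, put*

$$\delta_-=\Pr(\iota\le\log N+\gamma)+e^{-\gamma},\qquad \delta_+=\Pr(\iota\ge\log N-\gamma)+e^{-\gamma}.$$

*There is an absolute constant $C$ for which the following hold.*

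*(a) Under Assumption 1, for every permutation $h$ of the coordinates there is a $B$-regular candidate with that $h$, depending on $T$, whose mechanisms ignore the instruction and which satisfies*
$$\mathbb E\,\mathcal E_T\le B^C\delta_-^{1/2}.$$

*(b) Under Assumptions 1 and 2, if $\gamma\le\log N$, then*
$$\mathbb E\sup_{B\text{-regular candidates}}|\mathcal E-\mathcal E_T|\le B^C\delta_+^{1/9}.$$

*(c) Under Assumptions 1, 3 and 4, every $B$-regular candidate satisfies $\mathrm{Ent}(h)\le B^C\mathcal E^{1/8}$.*

Assumption 4 is a quantitative form of the rank condition of Wang and Huang. Assumption 3 concerns only one-word changes, and it allows typical pairs of tasks to be almost mutually singular.

Part (a) says that training loss cannot certify identification when $\log N$ is below the bulk of the distribution of $\iota$. Parts (b) and (c) together say that it does so when $\log N$ is above the bulk. The proofs are in Appendices A.2 and A.3.

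## 3 Contractive Systems

We now turn to a class of systems for which we can answer three questions.

- Do the two sides of Theorem 1 meet?
- How does the threshold compare with the sum and product counts?
- Can an agent beat it by choosing its tasks and actions?

Fix $d\ge1$, $\theta>0$ and $\alpha\in[0,1)$. Each of the $m$ components has dimension $d$, so $n=md$, and each word takes values in $\{0,\dots,d\}$. Let $e_0=0$, and let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. The dynamics are

$$s_t=F(s_{t-1})+a_{t-1}+\mu(l)+\xi_t,\qquad \mu(l)=\theta\,(e_{l_1},\dots,e_{l_m}). \tag{2}$$

The $\xi_t$ are independent standard Gaussians, and $|a_t|\le1$. The drift $F$ is any smooth $\alpha$-Lipschitz map with $F(0)=0$, so all components may interact. Here $V_i=\theta\,\mathrm{Id}$, and the assumptions of the identifiability theorem of Wang and Huang hold.

Losses and entanglement are evaluated in the steady state with zero action. Let $\rho_l$ be the stationary density, let $\bar\rho=\mathbb E\rho_L$, and let $S\sim\rho_L$. Then $\mathcal I=I(L;S)$. In this section, $c,C>0$ depend only on $d,\theta,\alpha$ and the fixed parameters $\epsilon,\kappa$ below. All statements are for $m$ sufficiently large in terms of these parameters.

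**Proposition 2.** *System (2) satisfies Assumptions 1–4 with $B=Cm^4$. Moreover:*

*(i) For every $\epsilon>0$, $\Pr(|\iota-\mathcal I|>\epsilon m)\le e^{-cm}$.*

*(ii) $cm\le\mathcal I\le\theta^2m/(2(1-\alpha)^2)$.*

*(iii) As $\theta\to\infty$, $\mathcal I/m\to\log(d+1)$ uniformly in $m$ and $F$.*

### 3.1 Random Tasks

**Theorem 2 (Sharp threshold).** *Fix $\epsilon>0$ and $\kappa\ge5$. In system (2), let $T$ consist of $N$ independent uniform tasks. Each of the following holds with probability at least $1-e^{-cm}$.*

*(a) Suppose $N\le e^{\mathcal I-\epsilon m}$. For every orthogonal matrix $Q$ there is an $m^\kappa$-regular candidate with $h(s)=Qs$ and $\mathcal E_T\le e^{-cm}$. Its mechanisms are smooth and Gaussian, with the same variability matrices $\theta\,\mathrm{Id}$ as the truth. If $Q^\top=-Q$, this candidate has $\mathcal E\ge cm$.*

*(b) Suppose $N\ge e^{\mathcal I+\epsilon m}$. Every $m^\kappa$-regular candidate satisfies*
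$$\mathcal E\le\mathcal E_T+e^{-cm},\qquad \mathrm{Ent}(h)\le m^{C}\big(\mathcal E_T+e^{-cm}\big)^{1/8}.$$

The failure in (a) occurs on the training tasks themselves, and it persists if $g$ is known to be linear. For even $m$, the map $(c_1,c_2,\dots)\mapsto(c_2,-c_1,\dots)$ gives entanglement $1$, exponentially small excess training loss, and excess test loss of order $m$. A uniformly random $Q$ mixes all the components, with expected entanglement $1-1/m$.

### 3.2 Designed Tasks and Adaptive Agents

A designed task set can contain instructions that differ in one word. This helps near the states that those tasks visit, but it does not control the representation on new tasks.

Consider an agent that adaptively chooses a task from $T$ for each episode, chooses its actions, and decides when to reset. An episode of task $l$ starts from $\rho_l$.

**Theorem 3 (No task set does better).** *Let $F$ be linear and fix $\epsilon>0$. For every nonempty task set $T$ with $|T|\le e^{\mathcal I-\epsilon m}$ and every $Q\in SO(n)$, there is a smooth diffeomorphism $h$ with the following properties.*

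*(a) Both $h$ and $h^{-1}$ are $C$-Lipschitz, and $h(s)=Qs$ on an open set of $\bar\rho$-probability at least $1-e^{-cm}$.*

*(b) The candidate with latent state $h(s)$ and dynamics (2) is $m^5$-regular and has $\mathcal E_l\le e^{-cm}$ for every $l\in T$.*

*(c) Consider the two environments with dynamics (2) and mixing functions $g$ and $g\circ h^{-1}$. For any agent that receives at most $e^{cm}$ observations, the laws of its interaction history in the two environments are within total variation distance $e^{-cm}$.*

**Corollary 1.** *Let $F(s)=\alpha s$, and let $\theta$ be a sufficiently large constant depending on $d,\alpha$. Suppose an agent trains on a fixed set of at most $(d+\frac12)^m$ tasks, receives at most $e^{cm}$ observations, and outputs a $C^1$ diffeomorphism $\psi$ of $\mathbb R^n$ as its encoder. Then for some smooth $C$-bi-Lipschitz mixing function $g:\mathbb R^n\to\mathbb R^n$,*
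$$\mathbb E\,\mathrm{Ent}(\psi\circ g)\ge\tfrac12-e^{-cm}.$$

This holds even if the agent knows the latent dynamics. For large $m$, the number $(d+\frac12)^m$ exceeds both the sum count $md+1$ and the product count $d^m+1$.

Weak word effects behave differently. For small $\theta$, Proposition 2(ii) and Theorem 2(b) show that an exponentially small fraction of all tasks suffices. Proofs for this section are in Appendices A.4–A.6.

## 4 Conclusion

An exact fit identifies language-controlled components from linearly many tasks. In contractive Gaussian systems, a nearly exact fit needs $e^{\mathcal I+o(m)}$ random tasks, and that many suffice for regular models. For linear dynamics with bounded actions, task design does not lower this number. Strong word effects make the rank condition better conditioned, yet they push the threshold toward the size of the full task grid. Guarantees with polynomially many tasks and inverse-polynomial error therefore need more structure than a bi-Lipschitz mixing function and one word per mechanism.

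## A Appendix

### A.1 Related Work

**Identifiability and its stability.** Comparing log-densities across auxiliary values is the standard route to exact identifiability (Khemakhem et al., 2020; Yao et al., 2022). Theorem 1(c) is a quantitative version of the argument of this kind given by Wang and Huang (2025). Nielsen et al. (2025) show, for softmax models, that small KL divergence need not imply similar representations. Zhang et al. (2026) give stability bounds, up to a rotation, for controlled linear Gaussian latent dynamics. Neither of these two results concerns the number of word combinations needed.

**Compositional generalization.** Mahajan et al. (2025) characterize extrapolation under an exact fit by the affine hull of the training combinations. That an encoder can fail outside the training support is discussed by Wiedemer et al. (2024) and, for world models, by Nam et al. (2026). Position-dependent rotations are a classical source of counterexamples (Hyvärinen and Pajunen, 1999). Theorem 3 combines these ideas in a model with full support, with a dimension-free Lipschitz constant and the optimal exponent. The observation that a policy can ignore an instruction that is predictable from the scene appears in the robotics literature (Lian et al., 2026; see also Jiang et al., 2026).

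**Coding and covering.** Our decoder is the threshold decoder of Shannon (1957). Soft covering is due to Wyner (1975) and Han and Verdú (1993), and covering by matrix concentration is due to Ahlswede and Winter (2002). Proposition 1 applies that method to truncated transition operators, in the spirit of the random expander theorem of Alon and Roichman (1994). The regularity of Gaussian-smoothed log-densities used in A.4 is an idea from Polyanskiy and Wu (2016).

### A.2 Proof of Proposition 1

We use the intrinsic-dimension Bernstein inequality (Tropp, 2015, Corollary 7.3.2; see also Minsker, 2017). Let $Z$ be a sum of independent centered random matrices, each of norm at most $R$. Suppose $\Sigma_1\succeq\mathbb EZZ^*$ and $\Sigma_2\succeq\mathbb EZ^*Z$. Put $\sigma^2=\max(\|\Sigma_1\|,\|\Sigma_2\|)$ and $D=(\operatorname{tr}\Sigma_1+\operatorname{tr}\Sigma_2)/\sigma^2$. Then

$$\mathbb E\|Z\|\le C\big(\sigma\sqrt{\log(1+D)}+R\log(1+D)\big). \tag{3}$$

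Let $\eta=((1+\Gamma)K/N)^{1/3}$. Since $\Delta_\phi\le2$, we may assume $\eta\le1$. Set $\lambda=(1+\Gamma)/\eta\ge1$.

**Step 1: Truncation.** Let $P_X,P_Y$ be the marginal laws of $X,Y$, and let $R_l=dP_l/d(P_X\otimes P_Y)$. This density exists because $\Gamma<\infty$, and $\mathbb E\log R_L(X,Y)=\Gamma$.

We have $\Pr(R_L<e^{-t})\le e^{-t}$, so the negative part of $\log R_L$ has mean at most $1$. Markov's inequality gives $\Pr(\log R_L>\lambda)\le(1+\Gamma)/\lambda=\eta$. Define

$$A_l(x,y)=\phi(l)R_l(x,y)\,\mathbf 1\{\iota(l,x)\le\log K,\ \iota_Y(l,y)\le\log K,\ R_l(x,y)\le e^\lambda\}.$$

View $A_l$ as an integral operator from $L^2(P_Y)$ to $L^2(P_X)$, and put $Z=\sum_b(A_{L^b}-\mathbb EA_L)$. Functions bounded by $1$ have $L^2$ norm at most $1$. Accounting for the discarded mass in both terms of $\Delta_\phi$ gives

$$\mathbb E\Delta_\phi\le \frac{\mathbb E\|Z\|}{N}+2\Pr\big(\max(\iota,\iota_Y)>\log K\big)+2\eta. \tag{4}$$

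**Step 2: Operator bounds.** The marginals of $R_l$ are $e^{\iota(l,x)}$ and $e^{\iota_Y(l,y)}$. In particular, $\int A_l(x,y)\,dP_Y(y)\le K$. By Cauchy–Schwarz,

$$\|A_lw\|^2\le K\iint A_l(x,y)w(y)^2\,dP_X\,dP_Y\le K\int\min\big(K,e^{\iota_Y(l,y)}\big)w(y)^2\,dP_Y .$$

Hence $\|A_l\|\le K$. For fixed $y$, the average of $e^{\iota_Y(l,y)}$ over $l$ is $1$, so also $\|\mathbb EA_L^*A_L\|\le K$. By symmetry, $\|\mathbb EA_LA_L^*\|\le K$. Finally, $\|A_l\|_{\rm HS}^2\le e^\lambda\iint R_l\,dP_X\,dP_Y=e^\lambda$.

**Step 3: Concentration.** The $A_l$ are finitely many compact operators. Their finite-dimensional compressions obey the same bounds and approximate them in norm, so it suffices to treat matrices.

Apply (3) with $R=2K$ and
$$\Sigma_1=N\,\mathbb EA_LA_L^*+NK\Pi_1,\qquad \Sigma_2=N\,\mathbb EA_L^*A_L+NK\Pi_2,$$
where $\Pi_1,\Pi_2$ are any rank-one orthogonal projections. Then $NK\le\sigma^2\le2NK$ and $D\le2e^\lambda+2$. Since $K\lambda/N=\eta^2$, we obtain $\mathbb E\|Z\|/N\le C(\eta+\eta^2)$. Substituting in (4) finishes the proof. ∎

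### A.3 Proof of Theorem 1

In this subsection, $C$ is an absolute constant that may change from line to line. Numerical factors and powers of $m,n,k_i+1$ are absorbed into $B^C$. Every $B$-regular candidate satisfies $|\log|\det Dh||\le n\log B$ and $|h(y)|\le B(1+|y|)$. Therefore

$$|\log\hat p(y\mid l,x)|\le B^C(1+|x|+|y|)^2. \tag{5}$$

#### A.3.1 Part (a)

Let $\hat l(x)$ be the first training task with $\iota(L^b,x)>\log N+\gamma$, or $L^1$ if there is none. Draw $b$ uniformly from $\{1,\dots,N\}$, and then draw $(X,Y)\sim P_{L^b}$. After averaging over $T$, the triple $(L^b,X,Y)$ has the law of $(L,X,Y)$.

For $b'\ne b$, the task $L^{b'}$ is independent of $X$, so $\mathbb Ee^{\iota(L^{b'},X)}=1$. Markov's inequality and a union bound give

$$\Pr\big(\hat l(X)\ne L^b\big)\le\delta_-. \tag{6}$$

Write $h_j(y)=y_{\pi(j)}$, and define
$$\hat p_j(z\mid v,x)=p_{\pi(j)}\big(z\mid\hat l_{i(\pi(j))}(x),x\big).$$
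This candidate is $B$-regular, ignores $v$, and has $\hat p(y\mid l,x)=p(y\mid\hat l(x),x)$. The log-ratio $\log(p/\hat p)$ vanishes when decoding succeeds. By (5), (6) and Cauchy–Schwarz, $\mathbb E\,\mathcal E_T\le B^C(\mathbb EW^4)^{1/2}\delta_-^{1/2}\le B^C\delta_-^{1/2}$. ∎

#### A.3.2 Part (b)

**Step 1: Apply Proposition 1.** Let $\varphi$ be the standard Gaussian density. The information $I(L;X)$ is at most $\sum_i\log(k_i+1)$, and
$$I(L,X;Y)\le\mathbb E\log\frac{p(Y\mid L,X)}{\varphi(Y)}.$$
By (5), it follows that $\Gamma\le B^C$.

Let $S$ be the state part of $X$, with information density $\iota_S$. By stationarity, $\iota_Y$ has the law of $\iota_S$. Conditioning on $X$ shows that $\mathbb Ee^{\iota_S-\iota}\le1$. Hence

$$\Pr(\iota_Y>\log N-\gamma/2)\le\Pr(\iota\ge\log N-\gamma)+e^{-\gamma/2}.$$

Let $\Delta$ be the sum of $\Delta_\phi$ over $\phi\equiv1$ and all indicators $\phi(l)=\mathbf 1\{l_i=v\}$. Proposition 1 with $K=Ne^{-\gamma/2}\ge1$, together with $\delta_+\le2$, gives

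$$\mathbb E\Delta\le B^C\delta_+^{1/6}. \tag{7}$$

**Step 2: Expand the log-likelihood in product tests.** Let $\nu$ be the law of $(L,X,Y)$. Let $\nu_T$ be the corresponding law when the task is drawn uniformly from $T$. We have

$$\log\hat p(y\mid l,x)=\log|\det Dh(y)|+\sum_j\sum_v\mathbf 1\{l_{i(j)}=v\}\,f_j(h_j(y),v,x).$$

Fix $r\ge1$ and let $\chi_r=\mathbf 1\{|x|\le r\}\mathbf 1\{|y|\le r\}$. Where $\chi_r=1$, we have $|h_j(y)|\le 2Br$, and so

$$f_j(h_j(y),v,x)=f_j(-2Br,v,x)+\int_{-2Br}^{2Br}\partial_zf_j(z,v,x)\,\mathbf 1\{z<h_j(y)\}\,dz .$$

After multiplication by $\chi_r$, the determinant term, the boundary term and each integrand are products of a function of $x$ and a function of $y$. The product of their sup norms is at most $B^Cr^2$. By Fubini's theorem, simultaneously for all $B$-regular candidates,

$$\Big|\int\chi_r\log\hat p\;d(\nu_T-\nu)\Big|\le B^Cr^3\Delta .$$

**Step 3: Remove the truncation.** By (5), the remaining part is at most $B^C\int W^2\mathbf 1\{W>r\}\,d(\nu_T+\nu)$. This bound does not depend on the candidate, and its expectation is at most $B^Cr^{-6}$.

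Now $\mathcal E_T-\mathcal E=\int(\log p-\log\hat p)\,d(\nu_T-\nu)$, and the true model is itself $B$-regular. Using (7),
$$\mathbb E\sup|\mathcal E-\mathcal E_T|\le B^C\big(r^3\delta_+^{1/6}+r^{-6}\big).$$
Take $r=2\delta_+^{-1/54}$. ∎

#### A.3.3 Part (c)

Since $\mathrm{Ent}(h)\le1$, it suffices to show that $\mathrm{Ent}(h)\le B^C\tau$ whenever $0<\tau\le1$ and $\mathcal E\le\tau^8$.

**Step 1: One-word contrasts are small.** Put $D_l(x,y)=\log\hat p(y\mid l,x)-\log p(y\mid l,x)$. The mean of $(e^{D_L}-1)^+$ is an average total variation distance. Pinsker's inequality therefore gives $\mathbb ED_L^+\le\sqrt{\mathcal E/2}$, and so
$$\mathbb E|D_L|=2\,\mathbb ED_L^++\mathcal E\le3\tau^4.$$

Let $l[i,v]$ be $l$ with word $i$ replaced by $v$. By Assumption 3 and Cauchy–Schwarz,
$$\mathbb E_{P_l}|D_{l[i,v]}|^{1/2}\le\big(B\,\mathbb E_{P_{l[i,v]}}|D_{l[i,v]}|\big)^{1/2}.$$
The law of $L[i,v]$ has density at most $k_i+1$ with respect to the law of $L$. Averaging over $l$ thus gives $\mathbb E|D_{L[i,v]}(X,Y)|^{1/2}\le B^C\tau^2$.

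The contrast $H_{iv}=D_{l[i,v]}-D_{l[i,0]}$ does not depend on $l$. Explicitly,

$$H_{iv}(x,y)=\sum_{j:\,i(j)=i}\Big[f_j(h_j(y),v,x)-f_j(h_j(y),0,x)-\log\frac{p_j(y_j\mid v,x)}{p_j(y_j\mid0,x)}\Big]. \tag{8}$$

It satisfies $\mathbb E|H_{iv}|^{1/2}\le B^C\tau^2$. Hence $\Pr(|H_{iv}(X,Y)|>\tau^2)\le B^C\tau$.

**Step 2: Their gradients are small.** Let $\mathbf e_j$ be the $j$th basis vector of $\mathbb R^n$. The total variation distance between $(X,Y)$ and $(X,Y+\tau\mathbf e_j)$ is at most
$$\tau\,\mathbb E|\partial_{y_j}\log p(Y\mid L,X)|\le B^C\tau.$$
So outside an event of probability $B^C\tau$, every $|H_{iv}|$ is at most $\tau^2$ at $(X,Y)$ and at all the points $(X,Y+\tau\mathbf e_j)$.

On the connecting segments, regularity gives $|\partial_{y_j}^2H_{iv}|\le B^CW^2$. Outside the exceptional event, Taylor's theorem then gives $|\nabla_yH_{iv}(X,Y)|\le B^CW^2\tau$.

**Step 3: Use the variability.** Let $G=Dh(Y)^{-1}$, and take $q$ with $i(q)\ne i$. In the direction $G\mathbf e_q$, the derivative of $h_j$ vanishes for every $j$ in component $i$. Differentiating (8) gives

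$$\langle\nabla_yH_{iv},G\mathbf e_q\rangle=-\sum_{j:\,i(j)=i}(V_i)_{vj}\,G_{jq}.$$

Now use Assumption 4 and the bounds $1/B\le\|G\|\le B$. Outside the exceptional event, they give $\mathrm{off}(G)\le B^CW^4\tau^2$. On that event, $\mathrm{off}(G)\le1$. Taking expectations proves the claim. ∎

### A.4 Proof of Proposition 2

From now on, constants follow the convention of Section 3. We use three standard facts (Ledoux, 2001).

- A $\Lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\Lambda^2$.
- Such a function deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\Lambda^2)}$.
- In a product of $m$ finite probability spaces, the Hamming $\eta m$-neighborhood of a set of measure at least $1/2$ has measure at least $1-2e^{-\eta^2m/8}$.

**Step 1: Coupling and the assumptions.** Run (2) from the infinite past with zero action, using the same noise for every task. By contraction this defines $S_l\sim\rho_l$ at time $0$. We can write $S_l=M_l+\xi_0$, where the $M_l$ are independent of $\xi_0$ and

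$$|S_l-S_{l'}|=|M_l-M_{l'}|\le\frac{|\mu(l)-\mu(l')|}{1-\alpha},\qquad \mathbb E|M_l|\le C\sqrt m. \tag{9}$$

Changing $\xi_{-u}$ by $z$ moves $S_l$ by at most $\alpha^u|z|$. So $S_l$ is an $L^2$ limit of $(1-\alpha^2)^{-1/2}$-Lipschitz functions of standard Gaussian vectors. The two Gaussian facts therefore hold under $\rho_l$, with $\Lambda^2$ replaced by $\Lambda^2/(1-\alpha^2)$. In particular, $\mathbb EW^8\le Cm^4$ under every task, and we can fix $C_1\ge1$ with

$$\Pr(|S|\ge C_1\sqrt m)\le e^{-m}. \tag{10}$$

Assumptions 1, 2 and 4 are now immediate. For Assumption 3, joint convexity of $(a,b)\mapsto a^2/b$ gives
$$\int\frac{\rho_l^2}{\rho_{l'}}\le\mathbb Ee^{|M_l-M_{l'}|^2}.$$
The next transition contributes a factor $e^{|\mu(l)-\mu(l')|^2}$. For a one-word change, both factors are bounded by constants.

**Step 2: The information density is Lipschitz.** We have $\rho_l(s)=\mathbb E\varphi(s-M_l)$. Let $\mathbb E^*$ denote expectation reweighted in proportion to $\varphi(s-M_l)$. Put $\beta=|s-s'|+|\mu(l)-\mu(l')|/(1-\alpha)$. By (9) and Jensen's inequality,

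$$\log\frac{\rho_{l'}(s')}{\rho_l(s)}=\log\mathbb E^*\frac{\varphi(s'-M_{l'})}{\varphi(s-M_l)}\ge-\beta\,\mathbb E^*|s-M_l|-\frac{\beta^2}2 .$$

The weight is a decreasing function of $|s-M_l|$, so $\mathbb E^*|s-M_l|\le\mathbb E|s-M_l|$. For $|s|,|s'|\le C_1\sqrt m$, the right side is therefore at least $-C\sqrt m\,\beta$.

The same argument applies with the two points exchanged, and also to $\bar\rho(s)=\mathbb E\varphi(s-M_L)$. Thus $\iota(l,s)=\log\rho_l(s)-\log\bar\rho(s)$ is $C\sqrt m$-Lipschitz in $(\mu(l),s)$ for $s$ in this ball.

**Step 3: Proof of (i).** Define $\tilde\iota(l,s)$ by projecting $s$ onto the ball before applying $\iota$. Let $\zeta(l)=\mathbb E\,\tilde\iota(l,S_l)$. By (10) and Gaussian concentration, $|\iota-\zeta(L)|\le\epsilon m$ except with probability $e^{-cm}$.

By (9), $|\zeta(l)-\zeta(l')|\le C\sqrt{m\,d_H(l,l')}$, where $d_H$ is Hamming distance. Let $\zeta_0$ be a median of $\zeta(L)$. Apply the Hamming bound to $\{\zeta\le\zeta_0\}$ and $\{\zeta\ge\zeta_0\}$, with $\eta=(\epsilon/C)^2$. This gives
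$$\Pr(|\iota-\zeta_0|>2\epsilon m)\le e^{-cm}.$$

Finally, $\iota\le m\log(d+1)$ and $\Pr(\iota<-t)\le e^{-t}$. Hence $\mathbb E\iota^2\le Cm^2$ and $|\zeta_0|\le Cm$. Cauchy–Schwarz now gives $|\mathcal I-\zeta_0|\le3\epsilon m$ for large $m$. Replacing $\epsilon$ by $\epsilon/5$ proves (i).

**Step 4: Proof of (ii) and (iii).** Let $0$ denote the all-zero instruction. Convexity of KL divergence and (9) give
$$\mathcal I\le\mathbb E\,\mathrm{KL}(\rho_L\|\rho_0)\le\tfrac12\mathbb E|M_L-M_0|^2\le\frac{\theta^2m}{2(1-\alpha)^2}.$$

For the lower bounds, put $Z=S-F(S)$, with blocks $Z_1,\dots,Z_m$. Stationarity gives $\mathbb E[Z\mid L]=\mu(L)$. Each coordinate of $Z$ is $(1+\alpha)$-Lipschitz in $S$, so its conditional variance is at most $\sigma^2=(1+\alpha)/(1-\alpha)$. The words are independent, so $\mathcal I\ge\sum_iI(L_i;Z_i)$.

Consider the test function $\mathbf 1\{L_i=1\}\langle Z_i,e_1\rangle$. Its means under the joint law of $(L_i,Z_i)$ and under the product of the marginals differ by $\theta d/(d+1)^2$. Its second moment under either law is at most $\theta^2+\sigma^2$. By Cauchy–Schwarz, the two laws are at total variation distance at least $c$. Pinsker's inequality gives $I(L_i;Z_i)\ge c$, which proves (ii).

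Decoding $L_i$ by the point $\theta e_v$ nearest to $Z_i$ fails with probability at most $4d\sigma^2/\theta^2$. Fano's inequality and the bound $\mathcal I\le m\log(d+1)$ give (iii). ∎

### A.5 Proof of Theorem 2

Take $\gamma=\epsilon m/2$. By Proposition 2(i), $\delta_-\le e^{-cm}$ in case (a), and $\delta_+\le e^{-cm}$ in case (b). Part (b) follows from Theorem 1(b,c) with $B=m^\kappa$ and Markov's inequality.

For part (a), use the posterior mean over the training list,
$$\bar\mu(s)=\frac{\sum_b\mu(L^b)\rho_{L^b}(s)}{\sum_b\rho_{L^b}(s)}.$$
It is smooth, and its norm is at most $\theta\sqrt m$. With $s=Q^\top\hat s_{t-1}$, define the candidate by

$$\hat s_t=Q\big(F(s)+a_{t-1}+\bar\mu(s)\big)-\bar\mu(s)+\mu(l)+\xi_t .$$

The instruction enters only through $\mu(l)$. So the candidate has the form (1), has variability matrices $\theta\,\mathrm{Id}$, and is $m^\kappa$-regular. Its one-step KL divergence from the truth is

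$$\tfrac12\big|(Q-\mathrm{Id})(\mu(l)-\bar\mu(s))\big|^2\le2\,|\mu(l)-\bar\mu(s)|^2. \tag{11}$$

The posterior mean minimizes squared error on the training distribution, so it does at least as well as $\mu(\hat l)$. Any two vectors $\mu(l)$ are at squared distance at most $2\theta^2m$. By (6),
$$\mathbb E\sup_Q\mathcal E_T\le4\theta^2m\,\delta_-.$$
Markov's inequality gives the claimed training loss.

If $Q^\top=-Q$, the left side of (11) equals $|\mu(l)-\bar\mu(s)|^2$. Take $l,l'$ that agree except that $l_i=0$ and $l_i'=1$. The mean squared errors of block $i$ of $\bar\mu$ under these two tasks sum to at least

$$\frac{\theta^2}2\int\min(\rho_l,\rho_{l'})\ge\frac{\theta^2}{2}\,\mathbb E\int\min\big(\varphi(s-M_l),\varphi(s-M_{l'})\big)\,ds\ge c,$$

where the last step uses (9). Such pairs cover a fraction $2/(d+1)$ of all tasks. Summing over $i$ gives $\mathcal E\ge cm$. ∎

### A.6 Proofs of Theorem 3 and Corollary 1

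Write $F(s)=As$. Then $\rho_l=\mathcal N(\bar s_l,\Sigma)$, where
$$\bar s_l=(\mathrm{Id}-A)^{-1}\mu(l),\qquad \Sigma=\sum_{u\ge0}A^u(A^u)^\top\succeq\mathrm{Id}.$$
Define
$$\varrho(s)=n^{-1/2}\min_{l\in T}|\Sigma^{-1/2}(s-\bar s_l)|,\qquad U_t=\{\varrho<1+t\},\qquad \eta=\frac{\epsilon}{20d}.$$
The function $\varrho$ is $n^{-1/2}$-Lipschitz. We will make $h$ the identity on $U_\eta$ and a rotation on typical test states.

**Step 1: The training region has small volume.** Put $H=\frac12\log\det(2\pi e\Sigma)$. A Euclidean ball of radius $r\sqrt n$ has volume at most $(2\pi er^2)^{n/2}$. Hence
$$\mathrm{vol}(U_{5\eta})\le|T|\,e^{H+5\eta n}\le e^{H+\mathcal I-3\epsilon m/4}.$$

By Gaussian concentration and Proposition 2(i), except with probability $e^{-cm}$,
$$\log\bar\rho(S)=\log\rho_L(S)-\iota\le-H-\mathcal I+\epsilon m/4.$$
Rotations preserve volume. For every fixed orthogonal matrix $O$, it follows that

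$$\Pr(OS\in U_{5\eta})\le e^{-cm}+e^{-\epsilon m/2}. \tag{12}$$

**Step 2: A whole path of rotations avoids it.** Write $Q=e^{J}$ with $J$ skew-symmetric and $\|J\|\le\pi$. For $|s|<C_1\sqrt m$, the function $\tau\mapsto\varrho(e^{\tau J}s)$ is $\pi C_1$-Lipschitz.

Apply (12) on a grid in $[0,1]$ of spacing at most $\eta/(2\pi C_1)$, with a number of points independent of $m$. Together with (10), this shows that the open set
$$\Omega=\big\{s:\ |s|<C_1\sqrt m,\ \ \varrho(e^{\tau J}s)>1+4\eta\ \text{ for all }\tau\in[0,1]\big\}$$
has $\bar\rho$-probability at least $1-e^{-cm}$.

**Step 3: Construct $h$.** Multiply two piecewise linear cutoffs, one in $\varrho(s)$ and one in $|s|$. This gives a $C/\sqrt m$-Lipschitz function $\chi_0:\mathbb R^n\to[0,1]$ such that

- $\chi_0=0$ if $\varrho\le1+2\eta$ or $|s|\ge3C_1\sqrt m$;
- $\chi_0=1$ if $\varrho\ge1+3\eta$ and $|s|\le2C_1\sqrt m$.

Convolve $\chi_0$ with the $n$-fold product of a fixed smooth bump density, rescaled to $[-n^{-1/2},n^{-1/2}]$. This kernel is supported in the unit ball. The result $\chi$ is smooth and $C/\sqrt m$-Lipschitz, and its second partial derivatives are bounded by $C$. For large $m$, it vanishes on $U_\eta$ and outside the ball of radius $4C_1\sqrt m$. It equals $1$ along every path $e^{\tau J}s$ with $s\in\Omega$ and $\tau\in[0,1]$.

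Let $h$ be the time-one flow of the vector field $s\mapsto\chi(s)Js$. This field is smooth and compactly supported. Its first derivative has norm at most $C$, and its second derivative has norm at most $Cm^{3/2}$. By Grönwall's inequality, $h$ and $h^{-1}$ are $C$-Lipschitz, and $\|D^2h\|\le Cm^{3/2}$. Moreover $h(0)=0$, $h(s)=s$ on $U_\eta$, and $h(s)=Qs$ on $\Omega$. This proves (a).

**Step 4: Training never sees the change.** In an episode of a task $l\in T$,
$$s_t=\bar s_l+z_t+\sum_{u<t}A^ua_{t-1-u},$$
where $z_t=Az_{t-1}+\xi_t$ is stationary with law $\mathcal N(0,\Sigma)$. The process $z_t$ is determined by the initial deviation and the noise, whatever the task and actions. The last sum has norm at most $1/(1-\alpha)$. For large $m$, we therefore have $s_t\in U_\eta$ whenever

$$|\Sigma^{-1/2}z_t|\le(1+\eta/2)\sqrt n. \tag{13}$$

For each $t$, condition (13) fails with probability at most $e^{-c'm}$, for a constant $c'>0$.

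The candidate in (b) has density
$$\hat p(y\mid l,s,a)=|\det Dh(y)|\,\varphi\big(h(y)-Ah(s)-a-\mu(l)\big).$$
It is $m^5$-regular by Step 3, and it equals $p$ when $s,y\in U_\eta$. Cauchy–Schwarz and (5) give $\mathcal E_l\le m^Ce^{-c'm/2}$ for $l\in T$. This proves (b).

For (c), let the agent receive at most $n_{\rm obs}$ observations. Draw $z_t$ in advance for $n_{\rm obs}$ episodes of length $n_{\rm obs}$. Use these draws and the same agent randomness in both environments. With probability at least $1-n_{\rm obs}^2e^{-c'm}$, condition (13) holds throughout. On that event, $g(h^{-1}(s_t))=g(s_t)$ at every step, so by induction the two histories coincide. Taking $c\le c'/3$ proves (c). ∎

**Proof of Corollary 1.** By Proposition 2(iii), we can choose $\theta$ so that $\mathcal I\ge m\log(d+\frac34)$. Theorem 3 then applies with $\epsilon=\log\frac{d+3/4}{d+1/2}$.

Let $Q$ permute the $m$ components by an even permutation without fixed points, which exists for $m\ge3$. Let $h$ be the map given by Theorem 3. Since $F(s)=\alpha s$, the density $\bar\rho$ is a product of identical factors, so it is invariant under $Q$.

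Fix any encoder $\psi$. For $S\sim\bar\rho$, put $G=D\psi(S)^{-1}$. If $S\in\Omega$, the inverse Jacobian of $\psi\circ h^{-1}$ at $QS$ is $QG$. The diagonal blocks of $QG$ are off-diagonal blocks of $G$, so $\mathrm{off}(G)+\mathrm{off}(QG)\ge1$. Since $QS\sim\bar\rho$,

$$\mathrm{Ent}(\psi)+\mathrm{Ent}(\psi\circ h^{-1})\ge1-e^{-cm}.$$

By Theorem 3(c), the laws of the agent's output under $g=\mathrm{id}$ and $g=h^{-1}$ are within total variation distance $e^{-cm}$. The two expected entanglements therefore sum to at least $1-2e^{-cm}$. One of them is at least $\frac12-e^{-cm}$. ∎

### A.7 Extended Discussions

#### A.7.1 Comparison with Classical Soft Covering

Classical soft covering, applied to whole transitions, asks for $\log N$ above $I(L;X,Y)$. Already for $F=0$, this exceeds $\mathcal I$ by a positive multiple of $m$, since two independent noisy views of a word carry more information than one. At rates strictly between the two values, the decoder of A.3.1 applied to $(X,Y)$ recovers the training task with high probability. A typical training transition is then explained by just one training task. Theorem 2(b) shows that the components are identified nonetheless.

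#### A.7.2 Applicability

Our lower bounds concern stability, and they do not contradict identifiability from an exact fit. The sharp threshold is asymptotic in the number of words, so it makes no prediction about the two-word robotic experiments of Wang and Huang.

The upper bounds concern expected log-loss under noise-free invertible mixing, and they do not provide an efficient algorithm. The exponents $1/8$ and $1/9$ are not optimized. Theorem 3 is proved for linear drift and bounded actions. We have not determined whether task design can lower the threshold for nonlinear drift.
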